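# The weakest constraint qualification for non-convex vector optimization problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector optimization problems on a Banach space with cone and equality constraints. The data are Fréchet differentiable at the reference point, and the objective takes values in a normed space $Y$ whose ordering cone has non-empty interior. The feasible set need not be convex, and the constraint cone may have empty interior. We give a condition, free of the objective map, that is necessary and sufficient for the Lagrange multiplier rule to hold for every $Y$-valued objective having a local weakly minimal solution at the point. We determine when the condition for one ordered space implies the condition for another, and when it forces Abadie's condition. For two Banach spaces ordered by cones with bounded bases, the implication holds on all decision spaces exactly when the second space embeds isomorphically in the first. For the spaces $Y=C(\Omega)$, with $\Omega$ compact metric, the conditions form a chain of order type $\omega_1+1$. Any two members of the chain are distinguished by a single smooth inequality on $\ell_2$.

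*Keywords:* Lagrange multiplier rule; vector optimization; constraint qualification; tangent cone; Szlenk index

*Mathematics subject classification:* Primary 90C29. Secondary 90C46, 46N10, 46B03

## 1. Introduction

This paper concerns the existence of Lagrange multipliers for the following vector optimization problem.

Let $X\neq\{0\}$ be a real Banach space and $S\subset X$ a convex set. Let $Z_1$, $Z_2$ be real normed spaces and $C_{Z_1}\subset Z_1$ a closed convex cone. Two maps $g\colon X\to Z_1$ and $h\colon X\to Z_2$ define the feasible set

$$K=\{x\in S\colon g(x)\in -C_{Z_1},\ h(x)=0\}.$$

We fix $\bar x\in K$, assume that $g$ and $h$ are Fréchet differentiable at $\bar x$, and call these data a *constraint system on $X$*.

An *objective space* is a real normed space $Y$ together with a closed convex cone $C_Y\neq Y$ such that $\operatorname{int}(C_Y)\neq\emptyset$. The letter $Y$ stands for the pair, and $y_1\leqslant y_2$ means $y_2-y_1\in C_Y$. An *objective* is a map $f\colon X\to Y$ that is Fréchet differentiable at $\bar x$. The problem is

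$$\min_{x\in K} f(x). \tag{1.1}$$

**Definition 1.1.** The point $\bar x$ is

(a) a *minimal solution* of (1.1) if no $x\in K$ satisfies $f(\bar x)-f(x)\in C_Y\setminus\{0\}$;

(b) a *local weakly minimal solution* of (1.1) if, in some neighbourhood of $\bar x$, no $x\in K$ satisfies $f(\bar x)-f(x)\in\operatorname{int}(C_Y)$.

Clearly (a) implies (b). For a subset $D$ of a normed space, $D^*$ denotes the cone of continuous linear functionals that are non-negative on $D$. For the spaces themselves, the star denotes the dual space. We say that $f$ *admits multipliers* if there are $t\in C_Y^*\setminus\{0\}$, $\lambda\in C_{Z_1}^*$ and $\mu\in Z_2^*$ with

$$\big(t\circ f'(\bar x)+\lambda\circ g'(\bar x)+\mu\circ h'(\bar x)\big)(x-\bar x)\geqslant 0\quad\forall x\in S,\qquad \lambda(g(\bar x))=0. \tag{1.2}$$

Donato [7, theorem 3.3], following the scalar results in [6, 14], proved (1.2) at weakly minimal solutions when $K$ is convex and a condition called assumption $S'_V$ holds. That assumption involves $f'(\bar x)$, so it has to be checked again for each objective.

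Our aim is to drop the convexity of $K$ and to identify the constraint systems for which (1.2) holds whatever the objective. We introduce a tangent cone $T_Y(K,\bar x)$ adapted to the objective space. Assumption $Q_Y$ requires that this cone contain the linearized cone and that the multiplier cone be norm closed. We prove the following.

1. Assumption $Q_Y$ holds if and only if every $Y$-valued objective with a local weakly minimal solution at $\bar x$ admits multipliers (theorem 3.4). For a single such objective, multipliers exist if and only if $S'_V$ holds, whether or not $K$ is convex (theorem 3.5).
2. Whether $Q_{Y_1}$ implies $Q_{Y_2}$ for all constraint systems on $X$ is decided by a condition on linear operators (theorem 4.3). So is whether $Q_Y$ implies Abadie's condition. If $Y_1$, $Y_2$ are Banach spaces whose cones have bounded bases, then $Q_{Y_1}$ implies $Q_{Y_2}$ on every $X$ if and only if $Y_2$ is isomorphic to a subspace of $Y_1$ (theorem 4.7).
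3. For $Y=C(\Omega)$ with the pointwise order and $\Omega$ compact metric, the conditions $Q_Y$ form a chain of order type $\omega_1+1$. The chain is strict already on $\ell_2$ (theorem 4.9).

The closest earlier results are these. Multiplier rules under tangent cone conditions go back to Abadie [1] and Guignard [11]. For scalar objectives, Gould and Tolle found the weakest constraint qualification in finite dimensions [9] and in reflexive spaces [10]; see also [5, §5.3]. For finitely many objectives and variables it was found by Haeser and Ramos [12], and Stein and Volk [18] treated further solution concepts. In those settings theorem 3.4 gives another form of the known conditions. For infinite-dimensional non-convex vector problems, a sufficient constraint qualification is given in [13]. We know of no earlier necessary and sufficient condition, free of the objective, for general infinite-dimensional objective spaces, and of no comparison of such conditions. The dependence on $Y$ cannot be seen in the setting of [7], since it disappears when $K$ is convex (remark 3.3).

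## 2. Preliminaries and definitions

We write $\mathcal L(X,Y)$ for the space of bounded linear operators. A cone is a set invariant under multiplication by positive scalars. Recall that $t(e)>0$ whenever $t\in C_Y^*\setminus\{0\}$ and $e\in\operatorname{int}(C_Y)$.

**Definition 2.1.** A *tangent sequence* is a bounded sequence of the form $u_n=\gamma_n(x_n-\bar x)$, where $\gamma_n>0$, $x_n\in K$ and $x_n\to\bar x$.

The zero sequence is tangent. Tangent sequences remain tangent when we pass to subsequences or multiply by a bounded sequence of positive numbers. The tangent cone $T(K,\bar x)$ is the set of limits of the norm convergent tangent sequences. Tangent cones to other sets are defined in the same way. For a convex set $D$ and $x\in D$, one has $T(D,x)=\operatorname{cl}\operatorname{cone}(D-x)$.

The *linearized cone* and the *multiplier cone* are

$$L=\{d\in T(S,\bar x)\colon g'(\bar x)d\in T(-C_{Z_1},g(\bar x)),\ h'(\bar x)d=0\},$$

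$$N=\{s^*-\lambda\circ g'(\bar x)-\mu\circ h'(\bar x)\colon s^*\in(S-\bar x)^*,\ \lambda\in C_{Z_1}^*,\ \lambda(g(\bar x))=0,\ \mu\in Z_2^*\}.$$

Thus $f$ admits multipliers if and only if $t\circ f'(\bar x)\in N$ for some $t\in C_Y^*\setminus\{0\}$. *Abadie's condition* is the equality $L=T(K,\bar x)$.

Since $T(-C_{Z_1},g(\bar x))^*=\{-\lambda\colon\lambda\in C_{Z_1}^*,\ \lambda(g(\bar x))=0\}$, the bipolar theorem gives

$$L=\{d\in X\colon x^*(d)\geqslant0\ \ \forall x^*\in N\},\qquad L^*=\operatorname{cl}_{w^*}N. \tag{2.1}$$

**Lemma 2.2.**

*(i) If $x^*$ lies in the norm closure of $N$, then $\liminf x^*(u_n)\geqslant0$ for every tangent sequence $(u_n)$.*

*(ii) If $N$ is norm closed, then $N=L^*$.*

*Proof.* (i) Let $x^*\in N$ be given by $s^*,\lambda,\mu$. For $x\in K$ we have

$$x^*(x-\bar x)=s^*(x-\bar x)-\lambda(g(x))+o(\|x-\bar x\|)\geqslant o(\|x-\bar x\|).$$

This proves the assertion on $N$. It passes to the norm closure because tangent sequences are bounded.

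(ii) Let $D_k\subset N$ be the set obtained by requiring $\|s^*\|,\|\lambda\|,\|\mu\|\leqslant k$. Each $D_k$ is weak\* compact, and $N=\bigcup_kD_k$. Call a weak\* compact convex set $W\subset X^*$ *bad* if $N\cap W$ is not weak\* closed. By (2.1) and the Krein–Šmulian theorem, it suffices to show that there are no bad sets.

Suppose that $W$ is bad and fix $k$. Choose $q\in\operatorname{cl}_{w^*}(N\cap W)\setminus N$ and $p\in N\cap W$. As $N$ is convex and norm closed, $N\cap[p,q]=[p,w]$ for some $w\neq q$. Hence $q'=\frac12(w+q)\notin N$. The set $W'=\frac12(w+W)$ is contained in $W$, and $\frac12(w+(N\cap W))\subset N\cap W'$. Therefore $q'\in\operatorname{cl}_{w^*}(N\cap W')$.

Let $V$ be a weak\* closed convex weak\* neighbourhood of $q'$ that misses $D_k$. Then $W'\cap V$ is bad, misses $D_k$, and has at most half the diameter of $W$.

Repeating this step, we obtain bad sets $W_1\supset W_2\supset\cdots$ with diameters tending to $0$ and $W_k\cap D_k=\emptyset$. The non-empty norm closed sets $N\cap W_k$ have a common point. It lies in $N$ but in no $D_k$, a contradiction. □

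**Definition 2.3.** Fix $e\in\operatorname{int}(C_Y)$. An operator $A\in\mathcal L(X,Y)$ is *stationary* if there is no tangent sequence with $Au_n\leqslant-e$ for all $n$.

By rescaling tangent sequences, one sees that the choice of $e$ is immaterial. The construction in part (ii) below adapts the familiar scalar one; see [9] and [16, theorem 6.11].

**Lemma 2.4.**

*(i) If $\bar x$ is a local weakly minimal solution for an objective $f$, then $f'(\bar x)$ is stationary.*

*(ii) Every stationary $A$ equals $f'(\bar x)$ for some Lipschitz, $C_Y$-convex objective $f$ for which $\bar x$ is a minimal solution. If the norm of $X$ is Fréchet differentiable away from $0$, then $f$ can be chosen of class $C^1$.*

*Proof.* (i) Suppose that $f'(\bar x)u_n\leqslant-e$ for a tangent sequence $u_n=\gamma_n(x_n-\bar x)$. For large $n$,

$$\gamma_n(f(x_n)-f(\bar x))=f'(\bar x)u_n+o(1)\leqslant-e/2,$$

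which contradicts local weak minimality.

(ii) Assume that $\bar x=0$. We use the functional $\xi(y)=\inf\{r\in\mathbb R\colon y\leqslant re\}$ of [8]. It is finite, continuous and sublinear. Moreover $\xi(y+re)=\xi(y)+r$, and $\xi(y)\leqslant r$ if and only if $y\leqslant re$. For $r\geqslant0$ put

$$\rho(r)=\sup\big(\{0\}\cup\{-\xi(Ax)/\|x\|\colon x\in K,\ 0<\|x\|\leqslant r\}\big).$$

This function is bounded and non-decreasing. Also $\rho(r)\to0$ as $r\to0$. Otherwise there would be $c>0$ and non-zero $x_n\in K$ with $x_n\to0$ and $\xi(Ax_n)\leqslant-c\|x_n\|$, and $u_n=x_n/(c\|x_n\|)$ would contradict stationarity.

Define

$$\sigma(r)=\min\{r,1\}+\int_1^2\rho(sr)\,ds,\qquad\psi(r)=\int_0^{2r}\sigma(s)\,ds.$$

The function $\sigma$ is continuous, bounded and non-decreasing, with $\sigma(0)=0$. So $\psi$ is convex, increasing, Lipschitz and $C^1$, with $\psi(0)=\psi'(0)=0$. For $r>0$ we have $\psi(r)\geqslant r\sigma(r)>r\rho(r)$.

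The map $f(x)=Ax+\psi(\|x\|)e$ has the stated convexity and regularity, and $f'(0)=A$. For $x\in K\setminus\{0\}$ we have $\xi(f(x))>0$, that is, $f(0)-f(x)\notin C_Y$. □

We close this section with the classical facts needed for theorem 4.9. Write $\Omega^{(\zeta)}$ for the Cantor–Bendixson derived sets of a compact metric space $\Omega$. If $\Omega$ is countably infinite, there is a unique countable ordinal $\alpha=\alpha(\Omega)$ with

$$\Omega^{(\omega^\alpha)}\neq\emptyset,\qquad\Omega^{(\omega^{\alpha+1})}=\emptyset.$$

For $\varepsilon>0$, the *Szlenk derivatives* $P_\varepsilon^\zeta$ of a Banach space are the following weak\* compact sets. The set $P^0_\varepsilon$ is the dual unit ball. The set $P^{\zeta+1}_\varepsilon$ consists of those points of $P^\zeta_\varepsilon$ all of whose relative weak\* neighbourhoods have diameter greater than $\varepsilon$. At limit ordinals one takes intersections.

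**Theorem 2.5.** *In (a)–(c), let $\Omega$ be a countably infinite compact metric space and $\alpha=\alpha(\Omega)$.*

*(a) (Mazurkiewicz and Sierpiński [15].) If the last non-empty derived set is $\Omega^{(\zeta)}$ and has $n$ points, then $\Omega$ is homeomorphic to $[0,\omega^\zeta n]$.*

*(b) (Bessaga and Pełczyński [4].) $C(\Omega)$ is isomorphic to $C([0,\omega^{\omega^\alpha}])$.*

*(c) (Samuel [17].) $C(\Omega)$ has Szlenk index $\omega^{\alpha+1}$. In particular, $P_\varepsilon^{\omega^{\alpha+1}}=\emptyset$ for every $\varepsilon>0$.*

*(d) (Alspach and Argyros [2].) For every countable ordinal $\beta$ there is a family $\mathcal S_\beta$ of finite subsets of $\mathbb N=\{1,2,\dots\}$, the Schreier family, which is compact in $\{0,1\}^{\mathbb N}$ and satisfies $\mathcal S_\beta^{(\omega^\beta)}=\{\emptyset\}$. It is closed under taking subsets and under taking images by strictly increasing maps $\mathbb N\to\mathbb N$.*

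## 3. Lagrange multiplier rule under the weakest constraint qualification

In this section we fix a constraint system on $X$ and an objective space $Y$.

**Definition 3.1.** The cone $T_Y(K,\bar x)$ consists of all $d\in X$ with the following property: for every $A\in\mathcal L(X,Y)$ and every $e\in\operatorname{int}(C_Y)$ there is a tangent sequence $(u_n)$ such that

$$Au_n\leqslant Ad+e\quad\forall n. \tag{3.1}$$

We say that *assumption $Q_Y$* holds if $N$ is norm closed and $L\subset T_Y(K,\bar x)$.

**Lemma 3.2.** *We have $d\notin T_Y(K,\bar x)$ if and only if $Bd\in-\operatorname{int}(C_Y)$ for some stationary $B\in\mathcal L(X,Y)$.*

*Proof.* If such a $B$ exists, then no tangent sequence satisfies (3.1) with $A=B$ and $e=-Bd/2$.

Conversely, suppose that no tangent sequence satisfies (3.1) for some $A$ and $e$. Put $y=Ad+e$. Since the zero sequence is tangent, $y\notin C_Y$. Choose $t\in C_Y^*$ with $t(y)=-1$, and let $a=t(e)>0$. Define

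$$\ell=-\frac{t\circ A}{1+a},\qquad Bx=Ax-\ell(x)y.$$

Then $\ell(d)=1$, $Bd=-e$ and $t\circ B=-a\ell$.

Suppose that $Bu_n\leqslant-e$ for a tangent sequence. Applying $t$ gives $\ell(u_n)\geqslant1$. So $v_n=u_n/\ell(u_n)$ is a tangent sequence, and $Av_n-y=Bv_n\leqslant0$. This contradicts the choice of $A$ and $e$. Hence $B$ is stationary. □

**Remark 3.3.** We always have

$$T(K,\bar x)\subset T_Y(K,\bar x)\subset L.$$

The first inclusion holds because $u_n\to d$ implies $Au_n\leqslant Ad+e$ for large $n$.

For the second, suppose that $\liminf x^*(u_n)\geqslant0$ for all tangent sequences. Then $x^*(\cdot)e$ is stationary, so $x^*\geqslant0$ on $T_Y(K,\bar x)$ by lemma 3.2. Now use lemma 2.2(i) and (2.1).

The same argument applies to every $x^*\in(K-\bar x)^*$. Hence, if $K$ is convex, $T_Y(K,\bar x)=T(K,\bar x)$ for every $Y$.

**Theorem 3.4.** *The following statements are equivalent.*

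*(a) Assumption $Q_Y$ holds.*

*(b) Every objective $f\colon X\to Y$ for which $\bar x$ is a local weakly minimal solution admits multipliers.*

*(c) Every Lipschitz, $C_Y$-convex objective $f\colon X\to Y$ for which $\bar x$ is a minimal solution admits multipliers.*

*If the norm of $X$ is Fréchet differentiable away from $0$, then (c) may be restricted to objectives of class $C^1$.*

*Proof.* (a) ⇒ (b). Put $A=f'(\bar x)$. By lemmas 2.4(i) and 3.2, the convex cone $A(L)$ misses the open convex cone $-\operatorname{int}(C_Y)$. Separating them gives $t\in C_Y^*\setminus\{0\}$ with $t\circ A\in L^*$. By lemma 2.2(ii), $t\circ A\in N$.

(b) ⇒ (c) is clear.

(c) ⇒ (a). By lemma 2.4(ii), for every stationary $A$ there is $t\in C_Y^*\setminus\{0\}$ with $t\circ A\in N$. This remains true under the restriction in the last sentence of the theorem.

Let $x^*$ lie in the norm closure of $N$ and let $e\in\operatorname{int}(C_Y)$. By lemma 2.2(i), the operator $x^*(\cdot)e$ is stationary. Hence $t(e)x^*\in N$ for some $t$ with $t(e)>0$, and so $x^*\in N$.

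Finally, suppose that $d\in L\setminus T_Y(K,\bar x)$. Take $B$ from lemma 3.2 and $t\in C_Y^*\setminus\{0\}$ with $t\circ B\in N$. Then $t(Bd)<0$, contrary to (2.1). □

We now relate this result to [7]. For a given objective $f$ put

$$m(x,y,z)=\big(f'(\bar x)(x-\bar x)+y,\ g(\bar x)+g'(\bar x)(x-\bar x)+z,\ h'(\bar x)(x-\bar x)\big),$$

$$\tilde M=m(S\times C_Y\times C_{Z_1}),\qquad\hat M=m((S\setminus K)\times C_Y\times C_{Z_1}).$$

Assumption $S'_V$ says that $T(\hat M,0)$ does not meet $(-\operatorname{int}(C_Y))\times\{0\}\times\{0\}$. The separation step in the next proof is that of [7]. A rescaling argument replaces the convexity of $K$.

**Theorem 3.5.** *Let $\bar x$ be a local weakly minimal solution for an objective $f$. Then $f$ admits multipliers if and only if assumption $S'_V$ holds.*

*Proof.* If (1.2) holds, then the functional $(t,\lambda,\mu)$ is non-negative on $\tilde M$, and hence on $T(\hat M,0)$. It is negative on $(-\operatorname{int}(C_Y))\times\{0\}\times\{0\}$, so $S'_V$ holds.

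Conversely, assume $S'_V$. Fix $e\in\operatorname{int}(C_Y)$ and put $p=(-e,0,0)$. We claim that $p\notin\operatorname{cl}\operatorname{cone}\tilde M$.

Otherwise $\gamma_nm_n\to p$ with $\gamma_n>0$ and $m_n=m(x_n,y_n,z_n)$, where $x_n\in S$, $y_n\in C_Y$ and $z_n\in C_{Z_1}$. For large $n$ we have $f'(\bar x)(x_n-\bar x)\in-\operatorname{int}(C_Y)$. For each such $n$ and all small $s>0$,

$$f(\bar x+s(x_n-\bar x))-f(\bar x)\in-\operatorname{int}(C_Y),$$

and therefore $\bar x+s(x_n-\bar x)\in S\setminus K$. Consequently,

$$sm_n=m\big(\bar x+s(x_n-\bar x),\ sy_n,\ sz_n-(1-s)g(\bar x)\big)\in\hat M.$$

Choosing such $s=s_n$ with $s_nm_n\to0$ gives $p\in T(\hat M,0)$, against $S'_V$. This proves the claim.

Since $\tilde M$ is convex, there is $(t,\lambda,\mu)$ that is non-negative on $\tilde M$ and has $t(e)>0$. The inclusion $C_Y\times C_{Z_1}\times\{0\}\subset\tilde M$ gives $t\in C_Y^*$ and $\lambda\in C_{Z_1}^*$. Evaluation at $m(\bar x,0,0)$ gives $\lambda(g(\bar x))\geqslant0$, so $\lambda(g(\bar x))=0$. Evaluation at $m(x,0,0)$ then gives (1.2). □

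Theorems 3.4 and 3.5 yield the following.

**Corollary 3.6.** *Assumption $Q_Y$ holds if and only if assumption $S'_V$ holds for every $Y$-valued objective for which $\bar x$ is a local weakly minimal solution.*

## 4. Dependence of the constraint qualification on the objective space

We say that one condition *implies another on $X$* if it does so for every constraint system on $X$. By theorem 3.4, each statement below about $Q_Y$ is a statement about the validity of the multiplier rule.

**Definition 4.1.** A *$Y$-cone* in $X$ is a non-empty set of the form $A^{-1}(\operatorname{int}(C_Y))$ with $A\in\mathcal L(X,Y)$.

Every $Y$-cone is an open convex cone that does not contain $0$.

**Lemma 4.2.** *Let $S=X$, $h=0$ and $\bar x=0$. Suppose that $K=\{x\colon g(x)\leqslant0\}$ is a cone, where $g$ is real-valued, $g(0)=0$ and $g'(0)=0$. Then $L=X$, and $Q_Y$ holds if and only if $K$ meets every $Y$-cone.*

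*Proof.* Clearly $L=X$ and $N=\{0\}$. The terms of every tangent sequence lie in $K$, and every constant sequence in $K$ is tangent. So $B$ is stationary if and only if $K$ misses $B^{-1}(-\operatorname{int}(C_Y))$. Now apply lemma 3.2. □

If $O\subset X$ is a non-empty open cone with $0\notin O$, the lemma applies to $K=X\setminus O$ with $g=\operatorname{dist}(\cdot,K)^2$. We call this the *test system of $O$*. It satisfies $Q_Y$ exactly when $O$ contains no $Y$-cone. It never satisfies Abadie's condition, since $T(K,0)=K\neq X$.

In a separable Hilbert space we may instead take $g$ of class $C^\infty$. Write $O$ as a countable union of open balls, and add non-negative smooth bump functions, positive exactly on these balls, with sufficiently small positive weights. The sum vanishes exactly on $K$, and $g'(0)=0$ because $0$ is a minimum point.

**Theorem 4.3.** *For a Banach space $X$ and objective spaces $Y_1$, $Y_2$, the following statements are equivalent.*

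*(a) $Q_{Y_1}$ implies $Q_{Y_2}$ on $X$.*

*(b) Every $Y_2$-cone in $X$ contains a $Y_1$-cone.*

*(c) $T_{Y_1}(K,\bar x)\subset T_{Y_2}(K,\bar x)$ for every constraint system on $X$.*

*Proof.* (c) ⇒ (a) is clear.

(a) ⇒ (b). The test system of a $Y_2$-cone $O$ violates $Q_{Y_2}$, and hence $Q_{Y_1}$. So $O$ contains a $Y_1$-cone.

(b) ⇒ (c). Let $d\notin T_{Y_2}(K,\bar x)$. By lemma 3.2, there is a stationary $B$ with $d\in O_2:=B^{-1}(-\operatorname{int}(C_{Y_2}))$. Take a $Y_1$-cone $O_1\subset O_2$ and a point $d_1\in O_1$.

We first move $O_1$ inside $O_2$ so that it contains $d$. For $t\in C_{Y_2}^*\setminus\{0\}$, the functional $\ell=-t\circ B$ is positive on $O_2$. Normalize it by $\ell(d_1)=1$. Choose $k>0$ so large that $w=kd-d_1\in O_2$, and put $Ux=x+\ell(x)w$. The operator $U$ is invertible because $1+\ell(w)>0$. Moreover $U(O_2)\subset O_2$ and $Ud_1=kd$. Thus $U(O_1)$ is a $Y_1$-cone, and for some $A\in\mathcal L(X,Y_1)$ we have

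$$d\in U(O_1)=A^{-1}(-\operatorname{int}(C_{Y_1}))\subset O_2.$$

Suppose that $d\in T_{Y_1}(K,\bar x)$. Then (3.1) with $e=-Ad/3$ gives a tangent sequence with $A(u_n-d/2)\leqslant Ad/6$. Hence $u_n-d/2\in O_2$, and so $Bu_n\leqslant Bd/2$ for all $n$. This contradicts the stationarity of $B$. □

We next identify the objective spaces for which Abadie's condition is necessary.

**Definition 4.4.** A normed space $E$ *fits into* the objective space $Y$ if there are $J\in\mathcal L(E,Y)$, $\tau\in E^*$ and $v_0\in E$ such that $Jv_0\in\operatorname{int}(C_Y)$ and

$$Jv\in C_Y\ \Longrightarrow\ \|v\|\leqslant\tau(v). \tag{4.1}$$

**Remark 4.5.**

(a) It suffices to check (4.1) when $Jv\in\operatorname{int}(C_Y)$: replace $v$ by $v+\varepsilon v_0$ and let $\varepsilon\downarrow0$.

(b) The operator $J$ is an isomorphic embedding. Indeed, if $\|Jv\|$ is small enough, then $J(v_0\pm v)\in C_Y$, whence $2\|v\|\leqslant\|v_0+v\|+\|v_0-v\|\leqslant2\tau(v_0)$.

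(c) Any non-zero $v\in E$ is sent to $v_0$ by an automorphism of $E$. One may take $x\mapsto x+\ell(x)(v_0-v)$, where $\ell\in E^*$, $\ell(v)=1$ and $\ell(v_0)\neq0$. Hence every non-zero space isomorphic to a subspace of $E$ also fits into $Y$.

(d) Suppose that $C_Y$ has a bounded base, that is, $\|y\|\leqslant\tau(y)$ on $C_Y$ for some $\tau\in Y^*$. Then $Y$ fits into itself.

**Lemma 4.6.** *Suppose that $E$ fits into $Y$. Let $d\in T_Y(K,\bar x)$, $B\in\mathcal L(X,E)$ and $\varepsilon>0$. Then there is a tangent sequence with $\|Bu_n-Bd\|\leqslant\varepsilon$ for all $n$.*

*Proof.* If $Bd=0$, take the zero sequence. Otherwise normalize $v_0$ by $\tau(v_0)=1$, so that $\|v_0\|\leqslant1$. After composing $B$ with an automorphism and adjusting $\varepsilon$, we may assume that $Bd=v_0$. Put $\ell=\tau\circ B$ and

$$B_\varepsilon x=\ell(x)v_0+\frac2\varepsilon\big(Bx-\ell(x)v_0\big).$$

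Then $B_\varepsilon d=v_0$ and $\tau\circ B_\varepsilon=\ell$.

Apply (3.1) with $A=-JB_\varepsilon$ and $e=Jv_0/2$. We obtain a tangent sequence $(w_n)$ with $J(B_\varepsilon w_n-v_0/2)\in C_Y$, and hence also $JB_\varepsilon w_n\in C_Y$. By (4.1), $\ell(w_n)\geqslant\frac12$ and $\|B_\varepsilon w_n\|\leqslant\ell(w_n)$. So $u_n=w_n/\ell(w_n)$ is a tangent sequence, and

$$\Big\|v_0+\frac2\varepsilon(Bu_n-v_0)\Big\|\leqslant1.$$

Since $\|v_0\|\leqslant 1$, the assertion follows. □

**Theorem 4.7.**

*(i) Assumption $Q_Y$ implies Abadie's condition on $X$ if and only if $X$ fits into $Y$. In that case $Q_Y$ holds if and only if $N$ is norm closed and $L=T(K,\bar x)$.*

*(ii) Let $Y_1$, $Y_2$ be Banach objective spaces, each of which fits into itself (for instance, because its cone has a bounded base). Then $Q_{Y_1}$ implies $Q_{Y_2}$ on every Banach space if and only if $Y_2$ is isomorphic to a subspace of $Y_1$.*

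*Proof.* (i) Suppose that $X$ fits into $Y$, and let $d\in T_Y(K,\bar x)$. Apply lemma 4.6 to the identity of $X$. For each $\varepsilon>0$ we obtain $\gamma>0$ and $x\in K$ with $\|x-\bar x\|\leqslant\varepsilon$ and $\|\gamma(x-\bar x)-d\|\leqslant\varepsilon$. Thus $d\in T(K,\bar x)$. By remark 3.3, $Q_Y$ has the stated form.

Suppose that $X$ does not fit into $Y$. Take $\tau\in X^*$ with $\|\tau\|=2$. By remark 4.5(a), the open cone $\{x\colon\|x\|<\tau(x)\}$ contains no $Y$-cone. Its test system satisfies $Q_Y$ and violates Abadie's condition.

(ii) If $Y_2$ embeds in $Y_1$, then it fits into $Y_1$ by remark 4.5(c). Given $e\in\operatorname{int}(C_{Y_2})$, every $y\in Y_2$ of sufficiently small norm satisfies $y\leqslant e$. Lemma 4.6 therefore gives $T_{Y_1}(K,\bar x)\subset T_{Y_2}(K,\bar x)$.

Conversely, suppose that $Q_{Y_1}$ implies $Q_{Y_2}$ on $X=Y_2$. By (i), $Q_{Y_2}$ implies Abadie's condition on $X$, and hence so does $Q_{Y_1}$. By (i) again, $Y_2$ fits into $Y_1$. Remark 4.5(b) completes the proof. □

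In particular, the spaces $\ell_p$, $1\leqslant p<\infty$, ordered by cones with interior points and bounded bases, give pairwise incomparable constraint qualifications. Also, every $X$ carries such a cone, namely $\{x\colon\|x\|\leqslant\tau(x)\}$ with $\|\tau\|=2$. So the multiplier rule holds for all objective spaces at once if and only if $N$ is norm closed and Abadie's condition holds.

**Example 4.8.** On $X=\mathbb R\times\ell_2$ consider the single constraint $r^2-\|v\|^2\leqslant0$ at the origin. Then $Q_Y$ holds if and only if $\ell_2$ does not fit into $Y$.

Indeed, $X$ is isomorphic to $\ell_2$ and Abadie's condition fails, so one implication follows from theorem 4.7(i). If $Q_Y$ fails, lemma 4.2 gives a $Y$-cone that misses $K$. Being convex, it lies in one of the sets $\{\pm r>\|v\|\}$, on which $\|(r,v)\|\leqslant\pm2r$. Hence $X$ fits into $Y$.

The multiplier rule thus holds for every $Y$ that contains no copy of $\ell_2$, whatever its cone. For $Y=\mathbb R\times\ell_2$ it fails with the Lorentz cone $\{(r,v)\colon r\geqslant\|v\|\}$.

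On the same space $Y$ it holds with the pointed cone $\{(r,v)\colon r\geqslant\|Dv\|\}$, where $D$ is a compact injective operator on $\ell_2$. For if $\ell_2$ fitted by means of $J=(J_1,J_2)$, the argument of remark 4.5(b) would give $\|x\|\leqslant c(|J_1x|+\|DJ_2x\|)$ on $\ell_2$, which compactness excludes. So the answer can depend on the cone as well as on the space.

Finally, we consider criteria indexed by a non-empty compact metric space $\Omega$. This means that $Y=C(\Omega)$, with the cone of non-negative functions. Define the ordinal

$$\kappa(\Omega)=\begin{cases}|\Omega|-1&\text{if }\Omega\text{ is finite},\\ \omega+\alpha(\Omega)&\text{if }\Omega\text{ is countably infinite},\\ \omega_1&\text{if }\Omega\text{ is uncountable}.\end{cases}$$

Every ordinal in $[0,\omega_1]$ occurs as a value of $\kappa$.

**Theorem 4.9.** *Let $\Omega$, $\Omega_1$, $\Omega_2$ be non-empty compact metric spaces.*

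*(i) If $\kappa(\Omega_1)\geqslant\kappa(\Omega_2)$, then $Q_{C(\Omega_1)}$ implies $Q_{C(\Omega_2)}$ on every Banach space.*

*(ii) If $\kappa(\Omega_1)<\kappa(\Omega_2)$, there is a constraint system on $\ell_2$, given by one scalar inequality of class $C^\infty$, that satisfies $Q_{C(\Omega_1)}$ and violates $Q_{C(\Omega_2)}$.*

*(iii) If $\Omega$ is uncountable and $X$ is separable, then $Q_{C(\Omega)}$ holds if and only if $N$ is norm closed and Abadie's condition holds.*

*Proof of (i) and (iii).* We show that every $C(\Omega)$ fits into itself. For finite $\Omega$ this is remark 4.5(d).

For infinite $\Omega$ we use the following observation. Let $V$ be a normed space and $I\colon V\to C(\Omega)$ a linear map with $\max_\Omega Iv=\|v\|$ for all $v$. Then $J(r,v)=r+Iv$ is non-negative exactly when $r\geqslant\|v\|$. Hence $\mathbb R\times V$ fits into $C(\Omega)$.

Let $\Omega$ be uncountable and $V$ separable. The space $\Omega$ contains a Cantor set, which maps continuously onto the unit ball of $V^*$ with its weak\* topology. By Dugundji's extension theorem, this map extends to a continuous map $\varphi$ of $\Omega$ onto that ball. Take $(Iv)(p)=\varphi(p)(v)$. By remark 4.5(c), every non-zero separable space fits into $C(\Omega)$. This includes $C(\Omega)$ itself, and (iii) follows from theorem 4.7(i).

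Let $\Omega$ be countably infinite. Put $\alpha=\alpha(\Omega)$, $\gamma=\omega^{\omega^\alpha}$ and $V=\{v\in C([0,\gamma])\colon v(\gamma)=0\}$. By theorem 2.5(b), $\mathbb R\times V$ is isomorphic to $C(\Omega)$.

Glue two copies of $[0,\gamma]$ at the point $\gamma$. The derived set of order $\omega^\alpha$ of the resulting space $\Gamma$ is a single point. By theorem 2.5(a), $\Gamma$ is homeomorphic to $[0,\gamma]$, and $\Omega$ is homeomorphic to $[0,\beta]$ for some $\beta\geqslant\gamma$. Since $[0,\beta]$ retracts onto $[0,\gamma]$, there is a continuous surjection $\Omega\to\Gamma$. Let $Iv$ be the pull-back of the function equal to $v$ on one copy and to $-v$ on the other. Then $\max Iv=\|v\|$, so $C(\Omega)$ fits into itself.

Now let $\kappa(\Omega_1)\geqslant\kappa(\Omega_2)$. Then $C(\Omega_2)$ embeds in $C(\Omega_1)$. This is clear if $\Omega_2$ is finite, and was shown above if $\Omega_1$ is uncountable. In the remaining case it follows from theorem 2.5(b) and the retractions of ordinal intervals. Theorem 4.7(ii) gives (i).

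*Proof of (ii).* Suppose first that $\Omega_1$ has $m$ points. Every $\mathbb R^m$-cone contains a translate of a subspace of codimension at most $m$. The $\mathbb R^{m+1}$-cone $\{x\in\ell_2\colon x_1,\dots,x_{m+1}>0\}$ contains no such translate. Its test system satisfies $Q_{\mathbb R^m}$ and violates $Q_{\mathbb R^{m+1}}$. By (i), it violates $Q_{C(\Omega_2)}$.

Now let $\Omega_1$ be countably infinite. Put $\alpha=\alpha(\Omega_1)$, $\eta=\omega^{\alpha+1}$ and $\mathcal S=\mathcal S_{\alpha+1}$. We work on $X=\mathbb R\times\ell_2$, which we identify with $\ell_2$.

*Step 1: the test system.* Let

$$F=\{\phi\in\ell_2\colon\|\phi\|\leqslant1,\ \operatorname{supp}\phi\in\mathcal S,\ 2^{n+1}\phi_n\in\mathbb Z\ \ \forall n\},$$

with the weak topology. Each coordinate takes only finitely many values, and $\mathcal S$ is compact. Hence $F$ is a countable compact metrizable space, and $\operatorname{supp}\colon F\to\mathcal S$ is continuous with finite fibres. By transfinite induction, this map sends $F^{(\zeta)}$ into $\mathcal S^{(\zeta)}$. So $F^{(\eta+1)}=\emptyset$, and

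$$\kappa(F)\leqslant\omega+\alpha+1\leqslant\kappa(\Omega_2).$$

The set

$$O=\{(r,x)\in X\colon r>\langle\phi,x\rangle\ \ \forall\phi\in F\}$$

is a $C(F)$-cone. Its test system violates $Q_{C(F)}$, and hence $Q_{C(\Omega_2)}$ by (i). It remains to show that $O$ contains no $C(\Omega_1)$-cone. Suppose that it contains one, defined by $A\in\mathcal L(X,C(\Omega_1))$.

*Step 2: a lower estimate.* Let $x\in\ell_2$ be a unit vector with support in $\mathcal S$. Rounding its coordinates towards zero gives $\phi\in F$ with $\|\phi-x\|\leqslant\frac12$, so that $\langle\phi,x\rangle\geqslant\frac12$.

Put $Bx=A(0,x)$, and choose $(r_0,x_0)$ with $A(r_0,x_0)>1$ on $\Omega_1$. Whenever $\|Bx\|\leqslant1$, we have $(r_0,x_0+x)\in O$, and so $\langle\phi,x\rangle\leqslant r_0+\|x_0\|$ for all $\phi\in F$. By homogeneity, these two facts give $c>0$ with

$$\|Bx\|\geqslant c\|x\|\quad\text{whenever }\operatorname{supp}x\in\mathcal S. \tag{4.2}$$

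After rescaling $B$ and $c$, we may assume that $\|B\|\leqslant1$.

*Step 3: passage to convex combinations.* Enumerate $\Omega_1=\{p_1,p_2,\dots\}$, and let $(e_k)$ be the unit vector basis of $\ell_2$. Since $Be_k\to0$ pointwise, there are $k_1<k_2<\cdots$ such that $y_n=Be_{k_n}$ satisfies $|y_n(p_j)|<c2^{-n-1}$ for $j\leqslant n$.

Choose continuous functions $z_n\colon\Omega_1\to[0,1]$ that vanish at $p_1,\dots,p_n$ and equal $1$ wherever $|y_n|\geqslant c2^{-n-1}$. By dominated convergence, $z_n\to0$ weakly. Moreover, pointwise on $\Omega_1$,

$$|y_n|\leqslant|y_n|\sqrt{z_n}+c2^{-n-1},\qquad\sum_ny_n^2\leqslant1.$$

The second inequality holds because each functional $x\mapsto(Bx)(p)$ has norm at most $1$.

Let $G\in\mathcal S$ be non-empty, and let $a_n\geqslant0$ satisfy $\sum_{n\in G}a_n=1$. The unit vector $x=\sum_{n\in G}\sqrt{a_n}\,e_{k_n}$ has support in $\mathcal S$. By (4.2) and the Cauchy–Schwarz inequality,

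$$c\leqslant\|Bx\|\leqslant\Big\|\sum_{n\in G}a_nz_n\Big\|^{1/2}+\frac c2.$$

Thus every convex combination of $(z_n)_{n\in G}$ has norm at least $\delta=c^2/4$. By the Hahn–Banach theorem, there is $\nu$ in the unit ball of $C(\Omega_1)^*$ with

$$\nu(z_n)\geqslant\delta\quad\forall n\in G. \tag{4.3}$$

For $G=\emptyset$ such a $\nu$ exists trivially.

*Step 4: the Szlenk index.* We finish with a standard argument; compare [3]. Let $P^\zeta=P^\zeta_{\delta/2}$ be the Szlenk derivatives of $C(\Omega_1)$. We claim that for every $G\in\mathcal S^{(\zeta)}$ some $\nu\in P^\zeta$ satisfies (4.3).

Step 3 is the case $\zeta=0$, and the limit case follows from weak\* compactness.

For the successor case let $G\in\mathcal S^{(\zeta+1)}$, and take $G_i\in\mathcal S^{(\zeta)}\setminus\{G\}$ converging to $G$. For large $i$ we have $G\subset G_i$, and we can choose $n_i\in G_i\setminus G$ with $n_i\to\infty$. Let $\nu_i\in P^\zeta$ satisfy (4.3) for $G_i$. Passing to a subsequence, we may assume that $\nu_i\to\nu\in P^\zeta$ in the weak\* topology. Then $\nu$ satisfies (4.3) for $G$. Since $\nu_i(z_{n_i})\geqslant\delta$ and $\nu(z_{n_i})\to0$, we have $\liminf\|\nu_i-\nu\|\geqslant\delta$. Hence $\nu\in P^{\zeta+1}$, and the claim is proved.

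As $\emptyset\in\mathcal S^{(\eta)}$, the claim gives $P^\eta\neq\emptyset$. This contradicts theorem 2.5(c). □
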